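# Representing Causal Theories without Disjunction: A Dichotomy for Finite-Valued Heads over Finite Universes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraris, Lee, Lierler, Lifschitz and Yang translated a class of first-order causal theories into logic programs that are definitional extensions of those theories. They observed that synonymity rules, although nondefinite, need no disjunction. We determine which other heads have this property when universes are finite and explainable symbols take values in a fixed finite set. For each finite set of quantifier-free head forms that includes the definite ones, a decidable condition separates two cases. If it holds, every theory with these heads has a nondisjunctive definitional translation. If it fails, some theory has none, even when the new predicates may be defined by induction and counting. For heads that are three-literal clauses, we also give a theory such that every nondisjunctive program representing it has exponentially many stable models over some causal models. No complexity assumption is used.

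## 1 Introduction

The causal logic of McCain and Turner (1997) underlies several action languages (Giunchiglia et al. 2004). A causal rule $F\Leftarrow G$ provides a cause for its head $F$ whenever its body $G$ holds. An interpretation is a model if it is the only interpretation satisfying everything that is caused in it. For instance, the theory
$$p\Leftarrow\top,\qquad p\leftrightarrow q\Leftarrow\top \tag{1}$$
has one model, in which both atoms are true.

McCain (1997) turned rules with literal heads into nondisjunctive logic programs. Ferraris et al. (2012) extended his translation to first-order theories (Lifschitz 1997) whose heads are clauses or equivalences between literals. Their program is a *definitional extension*: its stable models are the causal models, expanded by explicitly defined predicates. Clauses are translated using disjunction, but equivalences, or "synonymity rules," are translated without it.

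The difference matters, because stability can be checked by a fixed-point computation when disjunction is absent. Which heads, then, can be translated without disjunction? The question also arises for non-Boolean fluents, which Ferraris et al. leave for future work.

We answer it for finite universes, finite-valued fluents, and any finite set of quantifier-free head forms that includes the definite ones. Theorem 1 shows that one translation works whenever any definitional translation works for all theories with the given heads. It also gives a decidable criterion for this to happen. In the Boolean case, the heads must be all Horn, all dual Horn, or all conjunctions of two-literal clauses.

Theorem 2 concerns programs that may guess their auxiliary predicates. For three-literal clauses, such programs cannot always avoid representing one causal model exponentially many times.

Earlier translations cover almost definite theories (Doğandağ et al. 2004), propositional multi-valued theories using disjunction (Ferraris 2007), and definite theories with explainable functions (Bartholomew and Lee 2019). The complexity of unique satisfiability was classified for Boolean constraints by Juban (1999), and studied for larger domains by Lagerkvist and Nordh (2019).

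The closest predecessor of Theorem 1 concerns satisfiability: a constraint satisfaction problem is either solved by local consistency or undefinable in logic with counting (Atserias et al. 2009; Barto and Kozik 2014). We prove the corresponding dichotomy for *uniqueness* of a given solution. Its boundary is different. Some heads with NP-complete satisfiability can be translated, while parity heads cannot.

Section 2 motivates the translation, and Sections 3 and 4 review the background. The results are stated in Section 5 and proved in Sections 6 and 7.

## 2 Synonymity Rules Revisited

The translation of (1) by Ferraris et al. derives $p$, and then derives $q$ from $p$. Derivations of single literals are not always enough. The theory
$$p\lor q\Leftarrow\top,\qquad p\leftrightarrow q\Leftarrow\top$$
has the same model, but neither head entails a literal. We can still reason without disjunction. The first head excludes $\neg p\land\neg q$, the second excludes $\neg p\land q$, and so $\neg p$ is excluded.

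The auxiliary predicate $\widehat p$ of Ferraris et al. can be read as "$p$ is excluded." We introduce similar predicates for conjunctions of bounded length. They need not detect every impossible value of a fluent. They must do so only when all values other than the actual ones are impossible, and this is why uniqueness differs from satisfiability.

## 3 Review: Causal Theories and Stable Models

### 3.1 Causal Theories

Fix a finite set $V$ of at least two *values*. A signature consists of predicate constants, object constants and explainable symbols, called *fluents*. A fluent $c$ denotes a function from tuples of objects to $V$. Formulas may contain *value atoms* $c(\mathbf t)=v$. In logic programs we treat these as predicate atoms, with constraints saying that exactly one value holds. When $V=\{\mathsf f,\mathsf t\}$, fluents are explainable predicates.

A *head language* $\Gamma$ is a finite set of relations on $V$, of positive arity, that includes the unary relations $\{v\}$ and $V$. The singletons provide definite rules, and $V$ is a tautological head included for convenience. A *$\Gamma$-theory* is a finite set of rules of the forms $\bot\Leftarrow G$ and
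$$R(c_1(\mathbf t_1),\dots,c_r(\mathbf t_r))\Leftarrow G, \tag{2}$$
where $R\in\Gamma$ and $G$ is any first-order formula.

An *instance* is a set of variables together with constraints $R(x_1,\dots,x_r)$. An interpretation $I$ of a theory $T$ determines an instance $T^I$. Its variables are the expressions $c(\mathbf a)$, where $\mathbf a$ is a tuple of objects. Its constraints are the heads of those ground instances of rules whose bodies are true in $I$; a head $\bot$ makes it unsatisfiable. The interpretation $I$ is a *model* of $T$ if the values of the fluents in $I$ form the only solution of $T^I$.

### 3.2 Stable Models

A *nondisjunctive program* is a finite set of universally closed rules $H\leftarrow B_1\land\dots\land B_m$. Here $H$ is an atom or $\bot$, and each $B_i$ is an atom or a negated first-order formula. Some predicates are declared intensional. A model of the rules is *stable* if its intensional predicates are the least relations closed under the rules when all negated formulas are evaluated in that model. This is the semantics used by Ferraris et al., specialized to such rules.

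A program *represents* $T$ if its signature extends that of $T$ by predicate constants, and the finite models of $T$ are exactly the restrictions of its finite stable models. It is a *definitional translation* if, in addition, each new predicate is equivalent in all finite stable models to a fixed first-order formula in the signature of $T$.

## 4 Review: Local Consistency

A *$j$-strategy* $Y$ for an instance assigns to each set $W$ of at most $j$ variables a nonempty set $Y_W$ of assignments on $W$. These assignments satisfy the constraints lying within $W$, and $Y_{W'}|_W=Y_W$ whenever $W\subseteq W'$.

We write $Y_x$ for the *list* of values at $x$, and $Y_{xy}$ for the binary relation at $x,y$. Thus $Y_{xx}$ is equality on $Y_x$. If $j\ge3$, induction on $l$ gives
$$Y_{x_0x_l}\subseteq Y_{x_0x_1}\circ\dots\circ Y_{x_{l-1}x_l}. \tag{3}$$
For $a\in Y_x$, we can *pin* $x$ to $a$: restrict to $W$ the members of $Y_{W\cup\{x\}}$ that have value $a$ at $x$. This gives a $(j-1)$-strategy.

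A function $f$ is *idempotent* if $f(x,\dots,x)=x$. A *weak near-unanimity pair*, or *WNU pair*, consists of idempotent functions of arities 3 and 4 with the following property. For any $x,y$, the seven values obtained by giving one argument of either function the value $y$, and the others the value $x$, are equal.

We use three known facts.

**Fact 1** (Barto and Kozik 2014; Kozik et al. 2015; Barto 2016). *Suppose that each variable of a finite instance has a finite domain equipped with a WNU pair, and that every constraint relation is closed under these pairs, applied coordinatewise. If the instance has a $j$-strategy, where $j$ is at least 3 and at least the arity of every constraint, then it has a solution.*

This form reduces to the usual one by taking the product of the domains and closing each $Y_W$ under the pair.

**Fact 2** (Szendrei 1992; Valeriote 2009; Kozik et al. 2015). *If a finite idempotent algebra has no WNU pair of term operations, then some quotient of a subalgebra can be made a nonzero vector space over a prime field $\mathbb F_p$ on which every operation has the form $\sum_i\rho_i x_i$. The $\rho_i$ are linear maps whose sum is the identity.*

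Let $C^\ell$ be infinitary logic with counting quantifiers and $\ell$ variables, and let $C^\omega=\bigcup_\ell C^\ell$. On finite structures, $C^\omega$ contains fixed-point logic with counting. In particular, it defines the class of stable models of any nondisjunctive program.

**Fact 3** (Hella 1996). *Two finite structures agree on $C^\ell$ if Duplicator wins the bijective $\ell$-pebble game.*

In each round of this game, Spoiler lifts a pair of pebbles and Duplicator chooses a bijection between the universes. Spoiler places the pair on an element and its image. Duplicator must keep the pebbled elements in partial isomorphism.

## 5 Turning a Causal Theory into a Nondisjunctive Program

### 5.1 The Translation

Let $k$ be one more than the maximum of 3 and the arities in $\Gamma$. For every sequence of $k$ fluent–value pairs, introduce an intensional predicate. We write its atoms as $\mathit{no}(E_1,\dots,E_k)$, where the $E_i$ are value atoms. A shorter sequence is padded by repeating its last member. The original predicates are extensional, which can be simulated by choice rules.

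The program $\mathrm{Tr}[T]$ has the following rules:
$$\mathit{no}(c_1(\mathbf t_1)=v_1,\dots,c_r(\mathbf t_r)=v_r)\leftarrow\neg\neg G, \tag{4}$$
$$\mathit{no}(E_1,\dots,E_k)\leftarrow \mathit{no}(E_{\sigma(1)},\dots,E_{\sigma(k)}), \tag{5}$$
$$\mathit{no}(E_1,\dots,E_{k-1})\leftarrow\bigwedge_{v\in V}\mathit{no}(E_1,\dots,E_{k-1},c(\mathbf y)=v), \tag{6}$$
$$\bot\leftarrow\neg\neg(G\land\neg F), \tag{7}$$
$$\bot\leftarrow\neg E\land\neg\mathit{no}(E). \tag{8}$$
There is a rule (4) for every rule (2) and every $(v_1,\dots,v_r)\notin R$. There is a rule (7) for every rule $F\Leftarrow G$ of $T$, with $F$ written using value atoms. Rules (5), (6) and (8) are included for all fluents, values and maps $\sigma:\{1,\dots,k\}\to\{1,\dots,k\}$, with distinct variables as arguments.

The intended definitions are
$$\mathit{no}(E_1,\dots,E_k)\leftrightarrow\neg(E_1\land\dots\land E_k). \tag{9}$$

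### 5.2 Tame Head Languages

We describe a second solution by its differences from the first. Put $\langle u,v\rangle=(u,v)$ if $u\ne v$, and $\langle u,u\rangle=0$. Let $B$ be the structure on these elements that has, for every $R\in\Gamma$ and $s\in R$, the relation
$$R_s=\{(\langle s_1,t_1\rangle,\dots,\langle s_r,t_r\rangle):t\in R\}.$$
Every relation of $B$ contains the zero tuple. Singletons give the *zero constraint* $\{0\}$, so homomorphisms preserve zero.

Given a $\Gamma$-instance with a solution $s$, replace each constraint $R(\mathbf x)$ by $R_{s(\mathbf x)}(\mathbf x)$, and add $V_{s(x)}(x)$ for every variable. The map $t\mapsto\langle s,t\rangle$ is a bijection between the old solutions and the new ones. Thus $s$ is unique exactly when the new instance has no nonzero solution in $B$.

A *template* is an induced substructure of $B$ containing 0. Starting with $\mathcal M=\{B\}$, repeat the following steps while possible, discarding one-element templates:

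- If $f:M\to M'$ is a nonzero homomorphism between distinct members, replace $M$ by $f^{-1}(0)$.
- If $f:M\to M$ is a homomorphism that is neither zero nor bijective, replace $M$ by $f^{-1}(0)$ and $f(M)$.

Each step replaces a template by smaller ones, so the process terminates. Fix any outcome $\mathcal M$. It has a property familiar from Schur's lemma:

**(S)** *Every nonzero homomorphism between members of $\mathcal M$ is an automorphism of one member.*

A *complex* $\mathcal K$ on $M\in\mathcal M$ is a family of subsets of $M$, called *faces*, that contains $\{0\}$ and is closed under subsets. Let $\mathcal K^m$ be the substructure of $M^m$ induced by the tuples whose entries form a face. An *operation* on $\mathcal K$ is a homomorphism from some $\mathcal K^m$ to a member of $\mathcal M$. Idempotent operations are understood to have target $M$.

The *diagonal* consists of the constant tuples. The $i$th *axis* consists of the tuples that are zero outside position $i$. We call $\mathcal K$

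- *diagonal* if it contains all singletons, and every operation on it that vanishes on the diagonal is zero;
- *axial* if its maximal faces contain 0, and every operation on it that vanishes on all axes is zero.

Both properties are preserved by unions. The singletons generate a diagonal complex, and $\{0\}$ generates an axial one. Hence $M$ has a largest diagonal complex $\mathcal D(M)$ and a largest axial complex $\mathcal A(M)$.

The language $\Gamma$ is **tame** if every $M\in\mathcal M$ satisfies two conditions:

**(T1)** $\mathcal A(M)\subseteq\mathcal D(M)$.

**(T2)** There are two operations on $\mathcal D(M)$ that satisfy the identities of a WNU pair wherever they are defined.

### 5.3 Main Theorems

**Theorem 1.** *For every head language $\Gamma$, the following are equivalent.*

*(a) Over finite universes, every $\Gamma$-theory has a nondisjunctive definitional translation.*

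*(b) Over finite universes, $\mathrm{Tr}[T]$ is a definitional translation of every $\Gamma$-theory $T$, with definitions (9).*

*(c) If a finite $\Gamma$-instance has exactly one solution $s$, then every $k$-strategy for it has the lists $\{s(x)\}$.*

*(d) The class of finite models of every $\Gamma$-theory is definable in $C^\omega$.*

*(e) $\Gamma$ is tame.*

*These conditions are decidable from $\Gamma$.*

By (d), the impossibility result survives if new predicates may be defined by induction and counting.

**Theorem 2.** *Suppose that (T2) fails for some $M\in\mathcal M$. There is a $\Gamma$-theory $T$ with the following property. For every nondisjunctive program representing $T$ there is $\varepsilon>0$ such that, for infinitely many $n$, some $n$-element model of $T$ has at least $2^{\varepsilon n}$ stable expansions.*

Ruling out all representing programs would prove $\mathrm{NP}\ne\mathrm{coNP}$. Indeed, the finite models of $T$ form a coNP class, and every NP class is represented by choice rules and one constraint (Fagin 1974).

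**Corollary 3.** *A Boolean head language is tame if and only if its relations are all Horn, all dual Horn, or all definable by clauses with at most two literals. In these cases $\mathrm{Tr}[T]$ is correct on infinite universes as well.*

In the Boolean case, $B=\{0,\alpha,\beta\}$. A tuple containing both $\alpha$ and $\beta$ occurs in no constraint of $B^m$. Hence every diagonal or axial complex is contained in the complex $\mathcal S$ generated by $\{0,\alpha\}$ and $\{0,\beta\}$. A homomorphism $\mathcal S^m\to B$ is given by two Boolean functions $g_\alpha,g_\beta$.

**Example 1.** Let the only nonunary head be $x\oplus y\oplus z=0$. The relation $R_{011}$ gives
$$g_\alpha(\mathbf x)\oplus g_\beta(\mathbf y)\oplus g_\beta(\mathbf x\oplus\mathbf y)=0.$$
The homomorphisms are therefore those for which $g_\alpha=g_\beta$ is linear. So $\mathcal M=\{B\}$ and $\mathcal S$ is axial. The operation $x\oplus y$ vanishes on the diagonal but not at $(\alpha,0)$, so (T1) fails. Parity heads cannot be translated, although Gaussian elimination decides uniqueness.

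**Example 2.** Allow all clauses with three literals. The relations $R_s$ exclude any one nonzero pattern of three changes, for any choice of old values. They force $g_\alpha=g_\beta$. They also force this function to preserve joins and never to be 1 on two tuples with disjoint supports. It is therefore zero or a projection. So $\mathcal M=\{B\}$, $\mathcal D(B)=\mathcal S$, and (T2) fails. Theorem 2 applies, whereas the disjunctive translation of Ferraris et al. has one stable model for each causal model.

**Example 3.** Let $V=\{1,2,3\}\times\{0,1\}$, and let the only nonunary head say that two values have different first components. Satisfiability includes graph 3-coloring. But a solution is unique only if every variable has a singleton constraint, since otherwise a second component can be changed. Thus (c) holds and the language is tame.

## 6 Proof of Soundness

We prove (e)$\Rightarrow$(c)$\Rightarrow$(b). The key step is Lemma 4. In this section, "strategy" means $k$-strategy.

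### 6.1 Operations and Strategies

An operation is *absorbing* if its arity is at least 2 and its value is 0 whenever some argument is 0.

**Lemma 1.** *Suppose that the maximal faces of $\mathcal K$ contain 0. Then $\mathcal K$ is axial if and only if it has no nonzero absorbing operation. Tameness is decidable.*

*Proof.* An absorbing operation vanishes on the axes. Conversely, take a nonzero operation of least arity that vanishes on the axes. Its arity is at least 2. Substituting 0 for an argument gives an operation of smaller arity that vanishes on the axes, and hence is zero.

Now suppose that an operation is nonzero at a tuple. Identify arguments that are equal in that tuple, keeping at least two arguments. This preserves both being absorbing and vanishing on the diagonal. So both kinds of complexes can be recognized by inspecting arities up to $|M|$. All other searches in Section 5.2 are finite. ∎

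The *support* of a strategy in a template is the set of variables whose list is not $\{0\}$. The strategy is *nontrivial* if its support is nonempty.

If $f$ is a homomorphism defined on the $m$th powers of all lists of $Y$, put
$$f(Y)_W=\{f(t_1,\dots,t_m):t_1,\dots,t_m\in Y_W\}.$$
This *image* is a strategy, and its support is contained in that of $Y$.

**Lemma 2.** *An instance with a nonzero solution in $B$ has one in some $M\in\mathcal M$. The same holds for nontrivial strategies.*

*Proof.* Consider a step of the construction of $\mathcal M$ that uses $f$. If the image of a solution or strategy under $f$ is zero, then the solution or strategy lies in $f^{-1}(0)$. Otherwise its image can be used in its place. ∎

### 6.2 Shrinking the Support

The next proof transports subsets along binary relations, a device used by Barto and Kozik (2014).

**Lemma 3.** *Let $Y$ be a nontrivial strategy for a finite instance, and let $f(Y)=Y$ for an absorbing operation $f$. There are a nonempty subset $U'$ of the support of $Y$ and nonempty sets $Z^x\subseteq Y_x\setminus\{0\}$, for $x\in U'$, such that:*

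*(i) if $x,y\in U'$ and $(a,b)\in Y_{xy}$, then $a\in Z^x$ if and only if $b\in Z^y$;*

*(ii) some strategy in the same template has support $U'$.*

*Proof.* Let $m$ be the arity of $f$, and take $x_0$ in the support. For each nonzero $\theta\in Y_{x_0}$, choose $\theta_1,\dots,\theta_m\in Y_{x_0}$ with $f(\theta_1,\dots,\theta_m)=\theta$. These elements are nonzero. In the digraph with arcs $\theta\to\theta_i$, let $\Theta$ be a strongly connected component that no arc leaves.

A *marking* at $x$ is a family $(Z_\theta)_{\theta\in\Theta}$ of nonempty subsets of $Y_x$ such that
$$f(Z_{\theta_1}\times\dots\times Z_{\theta_m})\subseteq Z_\theta .$$
If $0\in Z_{\theta_i}$, then $0\in Z_\theta$. Hence 0 belongs to all the sets or to none. In the latter case the marking is *live*. The sets $\{\theta\}$ form a live marking at $x_0$.

Since $Y_{xy}$ is closed under $f$, taking images under $Y_{xy}$ transports a marking at $x$ to a marking at $y$. Consider the finite digraph whose vertices are variables with live markings and whose arcs are transports. Choose a strongly connected component that no arc leaves, and let $U'$ be its set of variables.

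If a path leads from $(x,Z)$ to $(y,Z')$, then (3) shows that the image of $Z_\theta$ under $Y_{xy}$ is contained in $Z'_\theta$. Apply this in both directions within the component. For $x=y$, it shows that each $x\in U'$ has exactly one marking $(Z^x_\theta)$ there. For arbitrary $x,y$, it proves (i) for every fixed $\theta$.

If $w\notin U'$, transporting one of these markings to $w$ gives a marking that is not live. Consequently,
$$\text{for all }x\in U'\text{ and }\theta\in\Theta,\text{ some }a\in Z^x_\theta\text{ has }(a,0)\in Y_{xw}. \tag{10}$$

For $W$ meeting $U'$, let $Y^\theta_W$ consist of the $t\in Y_W$ with $t(x)\in Z^x_\theta$ for some $x\in W\cap U'$. By (i), the condition then holds for every such $x$. For $W\subseteq W'$, restriction maps $Y^\theta_{W'}$ onto $Y^\theta_W$.

An *ideal* at $W$ is a family of nonempty sets $N^\theta\subseteq Y^\theta_W$ with the following property: if $t_i\in Y^{\theta_i}_W$ for all $i$, and $t_i\in N^{\theta_i}$ for some $i$, then $f(t_1,\dots,t_m)\in N^\theta$. The family $(Y_W^\theta)$ is an ideal. The intersection of two ideals is an ideal; to see that its sets are nonempty, take $t_1$ from one ideal and $t_2$ from the other. So there is a least ideal $N_W$.

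Images and preimages of ideals under restriction are ideals. Hence $N^\theta_{W'}|_W=N^\theta_W$. For $w\in W\setminus U'$, the assignments vanishing at $w$ form an ideal, by (10) and absorption. Thus every assignment in $N_W$ vanishes outside $U'$.

Fix $\theta$. Assign $N^\theta_W$ to each $W$ that meets $U'$, and just the zero assignment to every other $W$. This is a strategy with support $U'$. ∎

**Lemma 4.** *If $\Gamma$ is tame, every finite instance with a nontrivial strategy in $B$ has a nonzero solution in $B$.*

*Proof.* By Lemma 2, there are nontrivial strategies in members of $\mathcal M$. Let $U$ be a support of least size among them.

For a strategy $Y$, form a graph on the pairs $(x,a)$ with $x\in U$ and $a\in Y_x$. Join $(x,a)$ to $(y,b)$ when $(a,b)\in Y_{xy}$. Call $Y$ *good* if its support is $U$ and this graph is connected.

Good strategies exist. Take a strategy with support $U$ and a component of its graph containing a nonzero value. Keep only the assignments whose values on $U$ lie in that component. The result is a nontrivial strategy, and its support is $U$ by minimality.

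A nontrivial image of a good strategy is good. Its support is again $U$ by minimality, so it suffices to show that the graph of the coordinatewise power $Y^m$ is connected. Two values at $x$ are joined by a walk whose sequence of variables begins and ends at $x$. By (3), every other coordinate can follow that sequence and return to its initial value. We can therefore change one coordinate at a time.

We claim that some good strategy, in some $M\in\mathcal M$, has all its lists in $\mathcal D(M)$. Suppose not, and take any good strategy. The complex generated by its lists and the singletons is not diagonal. So some operation vanishes on the diagonal and is nonzero on a tuple from one of the lists. The image $Y^0$ is good and has 0 in every list.

Suppose that $Y^j$ is good and has 0 in every list. By our supposition and (T1), its lists generate a complex that is not axial. Lemma 1 supplies a nonzero absorbing operation on it. The image $Y^{j+1}$ is again good and has 0 in every list.

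There are finitely many templates and strategies, so the sequence repeats. Compose the operations between two occurrences of the same strategy $Y$ in the same template, using disjoint blocks of arguments. We obtain an absorbing $f$ with $f(Y)=Y$.

Apply Lemma 3. Part (ii) and minimality give $U'=U$. By part (i), the pairs $(x,a)$ with $a\in Z^x$ form a nonempty union of components of the graph of $Y$. This union omits the vertices $(x,0)$, contradicting connectedness. The claim is proved.

Take a strategy as in the claim, and pin some variable to a nonzero value. Enlarge each list to a maximal face of $\mathcal D(M)$ and use these faces as domains, with a singleton constraint for the pinned variable. By Lemma 5 below, the faces are closed under the operations from (T2). The constraint relations restricted to these domains are closed as well. Fact 1 gives a nonzero solution. ∎

**Lemma 5.** *Let $f$ have arity $m$ and target $M$. If $f$ is an operation on $\mathcal A(M)$, or an idempotent operation on $\mathcal D(M)$, then $f(S^m)$ is a face of the same complex for every face $S$. In the second case, maximal faces are closed under $f$.*

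*Proof.* Let $\mathcal K$ be generated by the sets $f(S^m)$. In the first case its maximal faces contain 0, and in the second it contains all singletons.

Suppose that an operation $g$ on $\mathcal K$ vanishes on the axes, or on the diagonal, respectively. Then so does $g(f(\mathbf x_1),\dots,f(\mathbf x_r))$ on the original complex, and therefore this composite is zero. Every tuple of $\mathcal K^r$ arises as its argument to $g$, so $g=0$. Thus $\mathcal K$ is axial, or diagonal, and lies in the largest such complex. Finally, idempotence gives $S\subseteq f(S^m)$. ∎

The map $t\mapsto\langle s,t\rangle$ turns a strategy violating (c) into a nontrivial strategy in $B$. Lemma 4 therefore proves (e)$\Rightarrow$(c).

### 6.3 Correctness of the Program

Fix $I$ and take the least relations closed under (4)–(6). By induction, if $\mathit{no}(E_1,\dots,E_k)$ is derived, then no solution of $T^I$ satisfies all the $E_i$.

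Suppose that constraints (7) and (8) hold. Then $I$ gives a solution of $T^I$ and every other value is excluded, so $I$ is a model. The observation above gives the left-to-right half of (9). Rules (8) and (5) give the other half.

Conversely, let $I$ be a finite model, and assume (c). Constraint (7) holds. Consider the assignments on at most $k$ variables whose sequences of value atoms are not excluded.

- They include the restrictions of the actual solution.
- By (5), membership does not depend on the order or repetition of atoms, and is preserved by restriction.
- By (4) and (5), they satisfy the constraints.
- By (6), each assignment on fewer than $k$ variables extends to any further variable.

So they form a strategy. By (c), every false value atom is excluded, and (8) holds. This proves (c)$\Rightarrow$(b).

If the relations of $\Gamma$ themselves are closed under a WNU pair on $V$, finiteness is unnecessary. Pin a value that is not excluded, apply Fact 1 to each finite subinstance, and use compactness. The value extends to a solution, so it is the actual value.

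The implication (b)$\Rightarrow$(a) is immediate. For (a)$\Rightarrow$(d), substitute the definitions of the new predicates into the $C^\omega$ sentence expressing stability.

## 7 Proof of Impossibility

We prove (d)$\Rightarrow$(e) and Theorem 2 by encoding linear equations.

### 7.1 A Single Causal Theory

Let $T_\Gamma$ have a predicate constant for each relation $R_s$ of $B$, and a unary fluent $c_u$ for each $u\in V$. Say that position $i$ of $R_s$ has *sort* $s_i$. Let $O_u(x)$ be the first-order formula saying that $x$ occurs in some tuple of these predicates, and occurs only in positions of sort $u$. The rules of $T_\Gamma$ are
$$R(c_{s_1}(x_1),\dots,c_{s_r}(x_r))\Leftarrow R_s(x_1,\dots,x_r),\qquad c_u(x)=u\Leftarrow\neg O_u(x).$$

An instance $J$ over $B$ gives an interpretation $I_J$. Its objects are the variables of $J$, its predicates list the constraints, and $c_u$ has constant value $u$.

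Given a solution $t$ of $T_\Gamma^{I_J}$, put $h(x)=\langle u,t(c_u(x))\rangle$ if $O_u(x)$ holds, and $h(x)=0$ if there is no such $u$. Every solution of $J$ vanishes on variables that occur with two sorts. So $t\mapsto h$ is a bijection onto the solutions of $J$ that vanish on unconstrained variables. Hence:

**(U)** *$I_J$ is a model of $T_\Gamma$ if and only if every solution of $J$ vanishes on all constrained variables.*

The nonzero solutions constructed below are nonzero on a copy of $M$. All elements of such a copy are constrained by the relations $V_u$.

### 7.2 Encoding Linear Equations

First suppose that (T1) fails for $M$, and write $\mathcal A=\mathcal A(M)$. Then $\mathcal A$ has a face containing some $a\ne0$.

In fact, $\mathcal A$ contains every set $\{0,b\}$. Otherwise, add all these sets and their subsets. By Lemma 1, the enlarged complex has a nonzero absorbing operation $f$. It vanishes on the power of $\mathcal A$, so it is nonzero at some $(b,\dots,b)$. By (S), its restriction to the diagonal is an automorphism. This contradicts $f(a,\dots,a)=0$.

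Thus each axis of $\mathcal A^r$ is a copy of $M$. Let $\Sigma$ be a finite system of equations $X_1+\dots+X_r=0$, with $r\ge2$ and repetitions allowed. Form an instance $J_\Sigma$ from a copy of $M$ for each unknown and a copy of $\mathcal A^r$ for each equation. Identify all zeros, identify axis $i$ with the copy for $X_i$, and put zero constraints on the diagonals.

**Lemma 6.** *There is a prime $p$, independent of $\Sigma$, such that $J_\Sigma$ has a nonzero solution in $B$ if and only if $\Sigma$ has a nonzero solution over $\mathbb F_p$.*

*Proof.* Let $\mathcal C$ consist of the operations on $\mathcal A$ with target $M$ under which all maximal faces are closed. It contains zero and the projections, and is closed under composition. By Lemma 5, it contains every operation with target $M$ that is the identity on some axis. Call the restrictions of an operation to the axes its *coefficients*.

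Since $\mathcal A$ is not diagonal, some nonzero operation $f$ on it vanishes on the diagonal. Some coefficient $\alpha$ of $f$, say the first, is nonzero. By (S), it is an automorphism of $M$. Then $d(x,y)=\alpha^{-1}f(x,y,\dots,y)$ belongs to $\mathcal C$ and satisfies
$$d(x,0)=x,\qquad d(x,x)=0.$$
It is a subtraction in the sense of Ursini (1994).

If $g,h\in\mathcal C$ have the same coefficients, then $d(g,h)$ vanishes on the axes and so is zero. Consequently $h(\mathbf x)=0$ implies $g(\mathbf x)=0$. By symmetry,
$$\text{members of }\mathcal C\text{ with the same coefficients have the same zeros.} \tag{11}$$

The map $\nu(x)=d(0,x)$ is nonzero, since otherwise (11) would apply to $d$ and the first projection. It is therefore an automorphism, and its inverse is one of its powers. Define $x+y=d(x,\nu^{-1}y)$. This operation belongs to $\mathcal C$ and has 0 as a neutral element.

Let $L$ be the set of unary members of $\mathcal C$, with pointwise addition. For $\alpha_i\in L$, the sum of the terms $\alpha_i(x_i)$, in any order and with any bracketing, has coefficients $\alpha_i$. By (11), whether $\alpha_1+\dots+\alpha_r=0$ does not depend on order or bracketing. It holds exactly when the members of $\mathcal C$ with these coefficients vanish on the diagonal.

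Put $\alpha\equiv\beta$ if, for all $\gamma\in L$, we have $\alpha+\gamma=0$ exactly when $\beta+\gamma=0$. Independence of order and bracketing shows that $\equiv$ is a congruence and that the quotient $\bar L$ is commutative and associative. Since $\alpha+\nu\alpha=0$, it is an abelian group. Taking $\gamma=0$ shows that the class of 0 is $\{0\}$.

Write 1 for the identity map. For nonzero $\alpha$ we have $\alpha+\dots+\alpha=(1+\dots+1)\circ\alpha$. Hence all nonzero elements of $\bar L$ have the same order, necessarily a prime $p$. Thus $\bar L$ is a nonzero vector space over $\mathbb F_p$.

A nonzero solution of $\Sigma$ over $\mathbb F_p$ gives one in $\bar L$. Choose representatives in $L$, and use the corresponding sums on the copies of $\mathcal A^r$. This gives a nonzero solution of $J_\Sigma$.

Conversely, by Lemma 2 we may take a nonzero solution of $J_\Sigma$ in some $M'\in\mathcal M$. Its restrictions $\alpha_X$ to the copies of $M$ are not all zero, since $\mathcal A$ is axial. So $M'=M$.

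The set $L^*=L\setminus\{0\}$ is a group of automorphisms. If the operation $g$ on an equation has a nonzero coefficient $\alpha$, then $\alpha^{-1}g\in\mathcal C$. Hence all nonzero coefficients of $g$ lie in the coset $\alpha L^*$.

Choose one coset $\alpha L^*$ that occurs. Put $\beta_X=\alpha^{-1}\alpha_X$ if $\alpha_X$ lies in it, and $\beta_X=0$ otherwise. In each equation, the $\beta_X$ are either all zero or the coefficients of a member of $\mathcal C$ that vanishes on the diagonal. Their classes form a nonzero solution in $\bar L$, and a suitable coordinate gives one over $\mathbb F_p$. ∎

Let $A$ be a matrix over $\mathbb F_p$ with between three and six nonzero entries in each row. Write $W_i$ for the support of row $i$. For a right-hand side $b$, put
$$Q_i(b)=\{u\in\mathbb F_p^{W_i}:A_iu=b_i\}.$$
We define an instance $J(b)$ for each kind of failure.

**If (T1) fails**, use the prime of Lemma 6. Let $J(b)=J_\Sigma$, where $\Sigma$ has unknowns $X_*$ and $X_{j,a}$, for columns $j$ and $a\in\mathbb F_p$, and equations
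$$X_{j,a+1}-X_{j,a}-X_*=0,\qquad \sum_{j\in W_i}A_{ij}X_{j,u_j}=0\quad(u\in Q_i(b)).$$
Coefficients are written by repeating unknowns. These equations say that $X_{j,a}=X_{j,0}+aX_*$ and $AX_{\cdot,0}+bX_*=0$. So $J(0)$ has a nonzero solution. If $A$ has zero kernel and $Az=b$ is unsolvable, then $J(b)$ has none.

**If (T2) fails**, write $\mathcal D=\mathcal D(M)$. By Lemma 5, its idempotent operations are closed under composition and act on the product of its maximal faces. This algebra has no WNU pair. Use the prime given by Fact 2.

We adapt a standard construction (see Barto et al. 2021). Take a copy of $\mathcal D^{\mathbb F_p}$ for each column and a copy of $\mathcal D^{Q_i(b)}$ for each row, viewing their elements as functions into $M$. Identify all diagonals with one copy of $M$. For $j\in W_i$, identify each function $x$ in column $j$ with the function $u\mapsto x(u_j)$ in row $i$. Any two coordinates vary independently on $Q_i(b)$, so no further identifications result. Call this instance $J(b)$.

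**Lemma 7.** *In the second construction, $J(b)$ has a nonzero solution in $B$ if and only if $Az=b$ is solvable.*

*Proof.* If $Az=b$, evaluate the functions of column $j$ at $z_j$, and those of row $i$ at $z|_{W_i}$.

Conversely, take a nonzero solution in some $M'\in\mathcal M$. It is nonzero on the common diagonal, because $\mathcal D$ is a diagonal complex. By (S), we may assume that it is the identity there. It then gives idempotent operations $f_j$ on the columns and $g_i$ on the rows.

Let $\rho_{j,a}$ and $\rho'_{i,u}$ be the linear maps that Fact 2 assigns to these operations. The identifications imply
$$\rho_{j,a}=\sum_{u:\,u_j=a}\rho'_{i,u}\qquad(j\in W_i).$$
Choose a linear functional $\lambda$ on the space of linear maps that sends the identity to 1. Put $z_j=\sum_a\lambda(\rho_{j,a})\,a$. Then
$$A_iz=\sum_{u\in Q_i(b)}\lambda(\rho'_{i,u})A_iu=b_i. \qquad ∎$$

### 7.3 Indistinguishable Interpretations

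The next lemma follows the method of Cai et al. (1992) and Atserias et al. (2009).

In either construction, the variables of $J(b)$ divide into *parts*. There is a common part with support $\emptyset$, a part with support $\{j\}$ for each column, and a part with support $W_i$ for each row. Identified variables belong to the part of smallest support.

A vector $z$ acts on the indices by $a\mapsto a+z_j$ and $u\mapsto u+z|_{W_i}$. If $z$ is defined on $W$ and satisfies the equations of $Az=b$ supported in $W$, this gives a *shift* $\tau_z$. It maps the parts of $J(0)$ with support in $W$ bijectively to the corresponding parts of $J(b)$. It preserves the constraints contributed by those rows and columns. Likewise, every $z\in\ker A$ gives an automorphism $\tau_z$ of $J(b)$. Shifts compose by addition.

A *local solution of width $q$* is a family of nonempty sets $P_W\subseteq\mathbb F_p^W$, for $|W|\le q$, that forms a $q$-strategy for $Az=b$.

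**Lemma 8.** *Suppose that $Az=b$ has a local solution of width $6(\ell+1)$.*

*(i) $I_{J(0)}$ and $I_{J(b)}$ agree on $C^\ell$.*

*(ii) Suppose also that each $P_W$ is a coset of $K|_W$, for a subspace $K\subseteq\ker A$. Then every expansion of $I_{J(b)}$ by relations of arity at most $\ell$ that are invariant under the shifts from $K$ agrees on $C^\ell$ with some expansion of $I_{J(0)}$.*

*Proof.* Duplicator maintains $z\in P_W$, where $W$ is the union of the supports of the pebbled parts, and matches the pebbles by $\tau_z$. To choose a bijection, she extends $z$ separately to the support of each part and uses the resulting shift on that part.

A constraint on pebbled elements is contributed by one row, one column or the common part. Extending $z$ to the corresponding support shows that the constraint is preserved, in either direction. Fact 3 gives (i).

For (ii), put a tuple $\mathbf e$ in a new relation of $I_{J(0)}$ when $\tau_z\mathbf e$ is in the given relation. Here $z\in P_W$, and $W$ is the union of the supports of $\mathbf e$. Invariance makes this independent of $z$. The same strategy preserves these relations. ∎

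### 7.4 Failure of (T1)

We use random sparse equations, as in the multipede construction of Gurevich and Shelah (1996).

**Lemma 9.** *For every prime $p$ and every $q\ge1$, there is an unsolvable system $Az=b$ over $\mathbb F_p$, with five or six nonzero entries in each row, such that $A$ has zero kernel and the system has a local solution of width $q$.*

*Proof.* Take $n$ columns and $m=\lceil n\log^2n\rceil$ independent rows. For each row, choose six distinct columns at random. Give the first five coefficient 1, and give the sixth a uniformly random coefficient.

A vector with $s$ nonzero entries has nonzero product with a row with probability at least $s/(2n)$. Hence the probability of a nonzero kernel is at most
$$\sum_{s\ge1}(np)^s e^{-sm/(2n)}=o(1).$$

For fixed $t\le2q$, the probability that the first five columns of some $t$ rows cover at most $3.5t$ columns is
$$O(m^tn^{3.5t}n^{-5t})=o(1).$$
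Choose $A$ avoiding all these events. Since $t$ rows have at most $6t$ nonzero entries, at least $t$ columns occur in exactly one of them. Thus every combination of $t\le2q$ rows with nonzero coefficients has at least $t$ nonzero entries. As $m>n$, we can choose $b$ outside the image of $A$.

For $|W|\le q$, let $\Lambda_W$ consist of the row vectors $\lambda$ with at most $q$ nonzero entries for which $\lambda A$ is supported in $W$. The property just proved shows that $\Lambda_W$ is a subspace on which $\lambda\mapsto\lambda A$ is injective. Therefore
$$P_W=\{z\in\mathbb F_p^W:\lambda Az=\lambda b\text{ for all }\lambda\in\Lambda_W\}$$
is nonempty. Its members satisfy the equations supported in $W$.

For $W\subseteq W'$, the members $\lambda$ of $\Lambda_{W'}$ with $\lambda A$ supported in $W$ are exactly those of $\Lambda_W$. Eliminating the other variables gives $P_{W'}|_W=P_W$. ∎

For such a system, (U) shows that $I_{J(b)}$ is a model of $T_\Gamma$ and $I_{J(0)}$ is not. Since $q$ is arbitrary, Lemma 8(i) shows that (d) fails.

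### 7.5 Failure of (T2)

Fix $\ell$ and put $q=6(\ell+1)$. Take $m$ toroidal grids, each with $q+1$ rows and columns. Join them in a chain by edges with distinct endpoints. Let $A$ be the signed incidence matrix of this graph, with a row for each vertex and a column for each edge. Let $b$ be a unit vector.

The rows sum to zero, so $Az=b$ is unsolvable. By Lemma 7 and (U), $I_{J(b)}$ is a model of $T_\Gamma$ and $I_{J(0)}$ is not. Both have $\Theta(m)$ elements. Let $K_i$ consist of the vectors in $\ker A$ supported in grid $i$.

**Lemma 10.** *For every $i$, there is a local solution of width $q$ in which each $P_W$ is a coset of $K_i|_W$.*

*Proof.* Write $e_v$ for the unit vector at vertex $v$. Choose a vertex $v_0$ of grid $i$ and, using connectedness, a vector $z_0$ with $Az_0=b-e_{v_0}$.

A set $W$ of at most $q$ edges misses some row and some column of the grid. All the missed rows and columns lie in one component $C_W$ of the grid with $W$ deleted. For $v\in C_W$, put
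$$P_W=\{(z_0+z)|_W: z\text{ is supported in grid }i,\ Az=e_{v_0}-e_v\}.$$
This is a coset of $K_i|_W$. It does not depend on $v$, since we can add a unit flow along a path avoiding $W$.

For $W\subseteq W'$ we have $C_{W'}\subseteq C_W$, so the sets agree under restriction. Finally, $z_0+z$ violates only the equation at $v$. That equation is not supported in $W$, because $v$ is not isolated in $C_W$. ∎

Lemma 8(i) again shows that (d) fails. This completes the proof of Theorem 1.

*Proof of Theorem 2.* We use the action of automorphisms on expansions, as in work on implicit definability (Dawar et al. 1995). Let a nondisjunctive program represent $T_\Gamma$. Choose $\ell\ge1$ so that its predicates have arity at most $\ell$ and its finite stable models are definable in $C^\ell$. Let $I^*$ be a stable expansion of $I_{J(b)}$.

If $I^*$ were invariant under some $K_i$, Lemmas 8(ii) and 10 would give a stable expansion of $I_{J(0)}$, which is not a model. So for each $i$ there are $z_i\in K_i$ and a ground atom $H_i$ whose truth values in $I^*$ and $\tau_{z_i}I^*$ differ.

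The supports of the arguments of $H_i$ contain edges of at most $\ell$ grids. Draw arcs from $i$ to those grids other than $i$. Every induced subgraph of the underlying undirected graph has average degree at most $2\ell$. Hence there is an independent set $S$ of size at least $m/(2\ell+1)$.

For each $S'\subseteq S$, shift $I^*$ by $\sum_{i\in S'}z_i$. The result is a stable expansion of the same model. For $i\in S$, the truth value of $H_i$ changes exactly when $i\in S'$. So these $2^{|S|}$ expansions are distinct. ∎

### 7.6 Boolean Heads

*Proof of Corollary 3.* The three listed classes are closed under conjunction, disjunction and majority, respectively. Each of these functions generates a WNU pair, so Section 6.3 applies.

Otherwise, since $\Gamma$ contains both singletons, Post's classification (1941) shows that the functions preserving $\Gamma$ are either the projections or the idempotent affine functions. In both cases, $x\oplus y\oplus z=0$ is definable by an existentially quantified conjunction of $\Gamma$-constraints whose quantified variables are uniquely determined (Lagerkvist and Nordh 2019, Theorems 13 and 15). Equalities can be eliminated by substitution, since parity does not force two free variables to be equal.

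Given a theory with parity heads, replace each such rule by one rule for each conjunct of this definition. Use new fluents, indexed by the variables of the rule, for the quantified variables. Add definite rules giving them the value $\mathsf f$ when the body is false.

The models of the resulting $\Gamma$-theory are first-order definable expansions of the original models. So condition (d) for $\Gamma$ would imply (d) for parity heads, contrary to Example 1. ∎

## 8 Conclusion

Over finite universes, a finite-valued head language admits nondisjunctive definitional translations exactly when it is tame, and then the program $\mathrm{Tr}[T]$ suffices. Synonymity rules are one case of this condition. Every failure is caused by one of two ways of expressing linear equations over a finite field.

Two questions remain. We have proved correctness on infinite universes when the heads are closed under a WNU pair, which covers all tame Boolean languages, but not for every tame language. Also, when only (T1) fails, we have excluded definitional translations but not programs that guess a unique stable expansion of each model.
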